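# The Duality Gap Determines the Statistical Price of Robust Learning under Distributional Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein Distributionally Robust Optimization (DRO) and Robust Satisficing (RS) produce decisions for a target environment that differs from the source of the data. The target-environment bounds of Li, Mao, Xu and Zhan (2026) charge both methods the full sup-norm entropy integral of the loss class at order $n^{-1/2}$. We show that the correct charge depends on the duality gap $\Gamma$ of the robust problem, and we determine it up to universal constants. First, we bound the statistical error of both methods by the ordinary Rademacher complexity, a confidence term and an explicit price of robustness. For $p$ parameters, the price is of order $\sqrt{\Gamma p/n}+p/n$. The bounds hold for all targets at once and need neither a bounded instance space nor a Lipschitz loss. Second, we prove a matching lower bound for every entropy profile, gap and sample size, valid for every rule that returns a feasible decision. Third, convex problems have no gap. For losses that are convex and Lipschitz in the decision, the statistical error falls from $\sqrt{p/n}$ to $1/\sqrt n+p/n$.

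**Keywords:** Distributional Shifts; Distributionally Robust Optimization; Robust Satisficing; Duality Gap; Minimax Lower Bounds

## 1. Introduction

A decision fitted to historical data is often used after the data distribution has moved. DRO prepares for this by minimizing the worst expected loss over a Wasserstein ball of radius $r$ (Mohajerin Esfahani and Kuhn 2018). RS fixes an acceptable loss $\tau$ and minimizes the rate at which a shift can push the loss above it (Long et al. 2023).

Li et al. (2026) evaluate both methods by their excess loss in the target environment. Their bounds have four parts: sensitivity to shift, a regularization penalty, an environment gap and a statistical error. The last part has order
$$\frac{\mathcal C(\mathcal A)+L\operatorname{diam}(\mathcal Z)+M\sqrt{\log(4/\delta)}}{\sqrt n}.\tag{1}$$
Here $\mathcal C(\mathcal A)$ is the sup-norm entropy integral of the loss class, $L$ is a Lipschitz constant on the instance space $\mathcal Z$, and $M$ bounds the loss.

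With $p$ parameters, $\mathcal C(\mathcal A)$ is typically of order $\sqrt p$. Empirical Risk Minimization (ERM) pays only the Rademacher complexity, which is often free of $p$. We ask how much of this difference is a real cost of robustness. The answer depends on how much the decision maker loses by having to move before the adversary, that is, on the duality gap.

Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 give the upper and lower bounds. Section 6 treats convex problems and Section 7 concludes. All proofs are in the appendices.

### 1.1 Our Methods and Contributions

For a loss class with $p$ parameters and $M=1$, our bounds for both methods take the form
$$\mathcal R\le\text{Sensitivity}+\text{Penalty}+\text{Environment gap}+O\Big(\underbrace{\mathfrak R_n+n^{-1/2}}_{\text{Error without robustness}}+\underbrace{\sqrt{\Gamma p/n}+p/n}_{\text{Price of robustness}}\Big),$$
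where $\mathfrak R_n$ is the Rademacher complexity of the original losses.

1. **Upper bounds (Theorems 1 and 2).** We keep the estimators of Li et al. (2026) and remove two of their three regularity conditions. Our first three terms are no larger than theirs. Our statistical error is at most a universal constant times (1), and it can be of smaller order.
2. **Optimality (Theorem 3).** Given any bounds on the entropy, the Rademacher complexity and the gap, we find the minimax statistical error up to universal constants. DRO attains it.
3. **Convex problems (Theorem 4).** For Euclidean convex Lipschitz problems, statistical error $\varepsilon$ needs $O(p/\varepsilon+1/\varepsilon^2)$ samples. Bound (1) requires order $p/\varepsilon^2$.

The proof couples the source with a least favorable distribution. Along this coupling, the robust loss splits into an ordinary loss, a truncated transport cost and a nonnegative slack. Sup-norm entropy is needed only for the slack. At a near-optimal decision, the mean slack is at most about $\Gamma$, and a nonnegative variable with a small mean fluctuates little.

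## 2. Related Work

### 2.1 Statistical Guarantees for Distributionally Robust Optimization

Lee and Raginsky (2018) bound the excess worst-case risk by uniform convergence of dual envelopes, and Li et al. (2026) build on their argument. Sinha et al. (2018) obtain certificates at other radii from a dual multiplier. Azizian et al. (2023) and Le and Malick (2025) absorb sampling error into the radius on compact spaces. Birrell and Shen (2026) cover more general transport costs. In these results, the sup-norm entropy integral multiplies $n^{-1/2}$. An and Gao (2021) and Gao (2023) use Rademacher complexities by relating DRO to variation regularization, which requires additional structure or leaves radius-dependent remainders.

### 2.2 Robust Satisficing

Long et al. (2023) introduced RS. Li et al. (2024) analyzed it through Wasserstein concentration, whose rate deteriorates with the data dimension. Li et al. (2026) replaced that rate by (1).

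### 2.3 Small-Loss Bounds and Lower Bounds

Small-loss bounds improve as the optimal risk decreases; see Srebro et al. (2010) and, for robust ERM, Bubeck et al. (2018). In our bounds the gap takes the place of the optimal risk, and it can vanish when that risk is large.

The closest technique is due to Carmon et al. (2024). They prove the rate $\tilde O(1/\sqrt n+p/n)$ for convex ERM by separating a linear term from a nonnegative, truncated Bregman divergence. Our decomposition adapts their idea to the adversary's problem, and Section 6 also uses their decomposition directly. We take offset symmetrization from Liang et al. (2015). Least favorable distributions in transport-based DRO are studied by Shafiee et al. (2023).

Our lower bound combines Assouad-type constructions (Devroye and Lugosi 1995) with an idea of Montasser et al. (2019), who give each hypothesis its own adversarial points. In robust classification, learners allowed to leave the hypothesis class can avoid this obstruction (Montasser et al. 2019, Hanneke and Shaeiri 2026). We consider rules that must return a feasible decision.

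## 3. Preliminaries

### 3.1 Generalization Error under Distributional Shifts

Let $(\mathcal Z,c)$ be a complete separable metric space, such as a closed subset of $\mathbb R^d$. A decision $x\in\mathcal X$ incurs the loss $f_x(z)=f(x,z)$, and $\mathcal A=\{f_x:x\in\mathcal X\}$. We write $Pg=\mathbb E_P[g]$ and $J(P)=\inf_xPf_x$.

We observe $n$ i.i.d. samples from a source $P_S$, with empirical distribution $\hat P_n$. For a target $P_T$, put $J_S=J(P_S)$, $J_T=J(P_T)$ and
$$\mathcal R_{P_T}(x)=P_Tf_x-J_T.$$
Let $d_W$ be the type-1 Wasserstein distance and $\mathcal B(P,r)=\{Q:d_W(P,Q)\le r\}$. Targets range over all distributions at finite distance from $P_S$.

### 3.2 Data-Driven Robust Methods

For $k\ge0$, define the envelope
$$\phi_{x,k}(z)=\sup_{y\in\mathcal Z}\{f(x,y)-k\,c(z,y)\}.$$
If $f_x$ is bounded and upper semicontinuous and $r>0$, Theorem 1 of Blanchet and Murthy (2019) gives
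$$\sup_{Q\in\mathcal B(P,r)}Qf_x=\min_{k\ge0}\{kr+P\phi_{x,k}\}.\tag{2}$$

**DRO.** The decision $\hat x_{\rm DRO}$ minimizes (2) with $P=\hat P_n$. We write $\hat k_r$ for a corresponding optimal multiplier.

**RS.** For $\epsilon\ge0$, let $\tau_\epsilon=J(\hat P_n)+\epsilon$. The pair $(\hat x_{\rm RS},k_{\tau_\epsilon})$ minimizes $k\ge0$ subject to
$$Pf_x-\tau_\epsilon\le k\,d_W(P,\hat P_n)\quad\text{for all }P.$$

We assume that these optimizers exist. The upper bounds hold for every choice of optimizer.

### 3.3 Duality Gaps

The population DRO value and its gap are
$$V_r=\inf_x\sup_{Q\in\mathcal B(P_S,r)}Qf_x,\qquad \Gamma_{\rm DRO}(r)=V_r-\sup_{Q\in\mathcal B(P_S,r)}J(Q).$$
For RS, the adversary pays for transport. Define
$$v(k)=\inf_xP_S\phi_{x,k},\qquad \gamma(k)=v(k)-\sup_Q\{J(Q)-k\,d_W(P_S,Q)\},$$
where $Q$ ranges over distributions at finite distance from $P_S$. With $\sup\emptyset=0$, put
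$$\Gamma_{\rm RS}(\epsilon)=\sup\{\gamma(k):v(k)\le J_S+\epsilon\}.$$
Neither method needs to know its gap.

## 4. Generalization Error Bounds under Distributional Shift

Let $N(u)$ be the smallest number of closed sup-norm balls of radius $u$, centered in $\mathcal A$, that cover $\mathcal A$.

**Assumption 1 (Regularity).** Each $f_x$ is upper semicontinuous with values in $[0,M]$, and $N(u)<\infty$ for every $u>0$.

The covering condition holds whenever $\mathcal C(\mathcal A)=\int_0^\infty\sqrt{\log N(u)}\,du$ is finite. Throughout, $C$ denotes a universal constant that may change between occurrences. For $\delta\in(0,1)$, put
$$\Delta=M\sqrt{\log(4/\delta)/n}.$$

### 4.1 Baseline and Price of Robustness

The baseline complexity is that of ERM. With independent uniform signs $\sigma_i$ and i.i.d. $y_i\sim Q$, let
$$\mathfrak R_n(Q)=\mathbb E\sup_x\frac1n\sum_{i=1}^n\sigma_if(x,y_i),\qquad\mathfrak R_n=\sup_Q\mathfrak R_n(Q).$$

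To define the additional price, set $h(u)=\min\{1,\log N(u)/n\}$. Let $\psi_\eta(t)=\min\{t/\eta,\sqrt t\}$ for $\eta\in(0,1]$, and $\psi_0(t)=\sqrt t$. Define
$$I_n(\eta)=\int_0^M\psi_\eta(h(u))\,du,\qquad \Omega_n(\Gamma)=\inf_{0<\eta\le1}\{\eta\Gamma+I_n(\eta)\}.\tag{3}$$
Since $I_n(1)\le I_n(\eta)\le\min\{I_n(1)/\eta,I_n(0)\}$, we have
$$\Omega_n(0)=I_n(1),\qquad\Omega_n(\Gamma)\le2\sqrt{\Gamma I_n(1)}+2I_n(1),\qquad\Omega_n(\Gamma)\le I_n(0)\le\frac{\mathcal C(\mathcal A)}{\sqrt n}.\tag{4}$$

The following table gives orders of magnitude for $M=1$, $\Gamma\le1$ and $1\le p\le n$, with constants depending only on $\beta$.

| $\log N(u)$ | $\mathcal C(\mathcal A)/\sqrt n$ | $\Omega_n(\Gamma)$ |
|---|---|---|
| $p\log(e/u)$ | $\sqrt{p/n}$ | $p/n+\sqrt{\Gamma p/n}$ |
| $pu^{-\beta}$, $1<\beta<2$ | $\sqrt{p/n}$ | $(p/n)^{1/\beta}+\Gamma^{1-\beta/2}\sqrt{p/n}$ |
| $pu^{-\beta}$, $\beta>2$ | $\infty$ | $(p/n)^{1/\beta}$ |

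### 4.2 Generalization Bound for DRO

**Theorem 1 (DRO, generalization upper bound).** *Under Assumption 1, fix $r>0$. With probability at least $1-\delta$, simultaneously for all $P_T$,*
$$\begin{aligned}\mathcal R_{P_T}(\hat x_{\rm DRO})\le{}&\underbrace{\hat k_r\big(d_W(P_S,P_T)-r\big)}_{\text{Sensitivity to shift}}+\underbrace{V_r-J_S}_{\text{Regularization penalty}}+\underbrace{J_S-J_T}_{\text{Environment gap}}\\&+\underbrace{4\mathfrak R_n+C\,\Omega_n\big(\Gamma_{\rm DRO}(r)\big)+C\Delta}_{\text{Statistical error}}.\end{aligned}$$

**Remark 1 (Comparison with the earlier DRO bound).** The first two terms in Theorem 1 of Li et al. (2026) are
$$L\inf_{P\in\mathcal B(P_S,r)}d_W(P_T,P)\quad\text{and}\quad\Lambda_r(P_S,x_S)=\sup_{P\in\mathcal B(P_S,r)}Pf_{x_S}-J_S,$$
where $x_S$ is a source optimum. For $L$-Lipschitz losses, $\phi_{x,k}=f_x$ when $k\ge L$, so $\hat k_r\le L$. By the triangle inequality, our first term is no larger than theirs. Also $V_r-J_S\le\Lambda_r(P_S,x_S)$. These two refinements come from standard duality.

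The main change is in the statistical error. By (4) and Dudley's bound $\mathfrak R_n\le12\,\mathcal C(\mathcal A)/\sqrt n$, it never exceeds a universal constant times (1). It involves neither $L$ nor $\operatorname{diam}(\mathcal Z)$. We have not optimized $C$, so the gain is in order of magnitude and not in numerical constants.

### 4.3 Generalization Bound for RS

**Theorem 2 (RS, generalization upper bound).** *Under Assumption 1, fix $\epsilon\ge0$. With probability at least $1-\delta$, simultaneously for all $P_T$,*
$$\begin{aligned}\mathcal R_{P_T}(\hat x_{\rm RS})\le{}&\underbrace{k_{\tau_\epsilon}d_W(P_S,P_T)}_{\text{Sensitivity to shift}}+\underbrace{\epsilon}_{\text{Regularization penalty}}+\underbrace{J_S-J_T}_{\text{Environment gap}}\\&+\underbrace{4\mathfrak R_n+C\,\Omega_n\big(\Gamma_{\rm RS}(\epsilon)\big)+C\Delta}_{\text{Statistical error}}.\end{aligned}$$

The first three terms are those of Theorem 2 of Li et al. (2026). The fourth improves on theirs as in Remark 1.

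### 4.4 The Size of the Gap

**Proposition 1 (Bounds on the gaps).** *Let Assumption 1 hold.*

*(a) We have $0\le\Gamma_{\rm DRO}(r)\le V_r-J_S$ and $0\le\Gamma_{\rm RS}(\epsilon)\le\epsilon$.*

*(b) Let $\nu\ge0$. Suppose that for every finite convex combination $g$ of members of $\mathcal A$, some $x$ satisfies $f_x\le g+\nu$ pointwise. Then both gaps are at most $\nu$. In particular, they vanish if $\mathcal X$ and every $f(\cdot,z)$ are convex.*

Part (b) also covers integer decisions. Let $\mathcal X$ consist of the integer points of a box with integer corners. If the loss is convex and $L'$-Lipschitz in $\ell_\infty$ on the box, rounding gives $\nu=L'/2$.

Without any convexity, entropy can be traded for a fraction of the penalty.

**Corollary 1 (Arbitrary losses).** *Fix $\eta\in(0,1]$, and let $\mathrm{Reg}$ be the regularization penalty of the method. Theorems 1 and 2 also hold with statistical error*
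$$\eta\,\mathrm{Reg}+2(1+\eta)\mathfrak R_n(P_S)+C\,I_n(1)/\eta+C\Delta.$$
*For RS, this version holds simultaneously for all $\epsilon$, so the threshold may depend on the data.*

**Remark 2 (Entropy leaves the leading order).** If $\mathcal C(\mathcal A)<\infty$, dominated convergence gives
$$\sqrt n\,I_n(1)=\int_0^M\min\Big\{\sqrt n,\frac{\log N(u)}{\sqrt n}\Big\}du\longrightarrow0.$$
Thus, whenever (1) is finite and the gap is zero, the price of robustness is $o(n^{-1/2})$.

## 5. Matching Lower Bounds

We now show that the functional (3) is the correct one. Fix $n\ge1$, $M,r>0$, $\Gamma\ge0$, $\kappa\ge M/\sqrt n$ and a nonincreasing function $H:(0,M)\to[\log2,\infty)$. In this section, $I_n$ and $\Omega_n$ are computed with $H$ in place of $\log N$.

Call a model $(\mathcal Z,\mathcal X,f)$ *admissible* if Assumption 1 holds, $\log N\le H$ on $(0,M)$, and $\mathfrak R_n\le\kappa$. Define
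$$\mathcal M_n=\sup_{\text{admissible models}}\ \inf_{\hat x}\ \sup_{P_S:\,\Gamma_{\rm DRO}(r)\le\Gamma}\mathbb E\Big[\sup_{P_T\in\mathcal B(P_S,r)}P_Tf_{\hat x}-V_r\Big].$$
The infimum is over all rules, possibly randomized, that map the sample to $\mathcal X$. The bracket is the largest target error in the ball after subtracting the penalty and the environment gap.

**Theorem 3 (Minimax statistical error).**

*(a) For all such parameters,*
$$C^{-1}\big[\min\{\kappa,I_n(0)\}+\Omega_n(\Gamma)\big]\le\mathcal M_n\le C\big[\min\{\kappa,I_n(0)\}+\Omega_n(\Gamma)\big],$$
*and DRO attains the upper bound.*

*(b) For $\epsilon=M/4$, there are an admissible model and a source with $\Gamma_{\rm RS}(\epsilon)\le\Gamma$ such that*
$$\mathbb E\sup_{P_T}\Big[\mathcal R_{P_T}(\hat x_{\rm RS})-k_{\tau_\epsilon}d_W(P_S,P_T)-\epsilon-(J_S-J_T)\Big]\ge\Omega_n(\Gamma)/528.$$

*The lower bounds use finite instance spaces in $(\mathbb R^d,\ell_\infty)$, for a suitable $d$, and losses that are $L$-Lipschitz in $z$ with $L\operatorname{diam}(\mathcal Z)\le2M$.*

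**Remark 3 (Rademacher complexity alone is insufficient).** Take $M=1$, $\kappa=n^{-1/2}$, $\Gamma\le1$ and $H\equiv p\in[1,n]$. Then
$$\mathcal M_n\asymp n^{-1/2}+\sqrt{\Gamma p/n}+p/n.$$
For $p$ large and $p/n$ small, the order $\sqrt{p/n}$ in (1) is therefore necessary exactly when the gap is of constant order. This holds even under the stronger assumptions of Li et al. (2026).

## 6. Application to Convex Decision Problems

Newsvendor, lot-sizing, logistic and Huber losses are convex in the decision, so their gaps vanish. A general convex class can still have $\mathfrak R_n$ of order $\sqrt{p/n}$. Our proofs use only a localized version of $\mathfrak R_n$, which is smaller.

**Theorem 4 (Convex Lipschitz losses).** *Let Assumption 1 hold. Suppose $\mathcal X\subset\mathbb R^p$ is convex and compact with Euclidean diameter at most $R$. Suppose every $f(\cdot,z)$ is convex and $L'$-Lipschitz in the Euclidean norm. Then Theorems 1 and 2 hold with statistical error*
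$$C\,L'R\Big(\frac1{\sqrt n}+\frac pn\Big)+C\Delta.$$

**Example 1 (Facility location).** Let $\mathcal X=\mathcal Z$ be the unit ball of $\mathbb R^p$ and $f(x,z)=\|x-z\|_2$. Then $\|f_x-f_{x'}\|_\infty=\|x-x'\|_2$, so $N(u)\ge u^{-p}$ and $\mathcal C(\mathcal A)\ge\sqrt{\pi p}/2$. At fixed confidence, (1) needs order $p/\varepsilon^2$ samples to reach $\varepsilon$. Theorem 4 needs $O(p/\varepsilon+1/\varepsilon^2)$, whatever the radius or tolerance.

**Remark 4 (The term $p/n$ is needed for DRO).** Feldman (2016) constructs finitely many convex 1-Lipschitz losses on the unit ball, with values in $[0,1]$, that have the following property. For $\varepsilon<1/4$ and $n\le p/(32\varepsilon)$, there is a distribution under which some ERM solution has excess risk at least $\varepsilon$ with probability above $1/2$. The embedding at the end of Appendix B.5 turns this into a convex DRO problem with the same minimizers and excess risks. This concerns the DRO optimizer only; other algorithms may do better on convex problems.

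## 7. Conclusion

The statistical error of DRO and RS is bounded by the error of ordinary learning plus a price $\Omega_n(\Gamma)$. This price cannot be improved for any entropy profile or gap, and it is of lower order for convex problems. Our analysis keeps the assumption of a bounded loss. Finding the corresponding price for heavy-tailed losses is a natural next step.

## Appendix A. Auxiliary Results

### A.1 Elementary Facts

**Envelopes.** The function $\phi_{x,k}$ is $k$-Lipschitz and satisfies
$$f_x\le\phi_{x,k}\le M,\qquad\|\phi_{x,k}-\phi_{x',k}\|_\infty\le\|f_x-f_{x'}\|_\infty.$$
It is convex, nonincreasing and continuous in $k\ge0$. By upper semicontinuity, it decreases to $f_x$ as $k\to\infty$. Approximating $\mathcal A$ by finite nets shows that $v$ is continuous, and $v(k)\downarrow J_S$. Suprema over $(x,k)$ below can be restricted to countable sets and are thus measurable.

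**Penalized duality.** For every distribution $P$,
$$\sup_Q\{Qf_x-k\,d_W(P,Q)\}=P\phi_{x,k}.\tag{5}$$
For "$\le$", integrate $f(x,y)-kc(z,y)\le\phi_{x,k}(z)$ against a coupling. For "$\ge$", choose finitely many disjoint Borel cells of diameter at most $u$ with total mass at least $1-u$. Move each cell to a $u$-maximizer for one of its points, and leave the remaining mass in place. This achieves $P\phi_{x,k}-(1+2k+M)u$; now let $u\downarrow0$.

In particular, $(x,k)$ is feasible for RS exactly when $\hat P_n\phi_{x,k}\le\tau_\epsilon$.

**Concentration.** Suppose that changing one observation changes a statistic by at most $aM/n$. By McDiarmid's inequality, it exceeds its mean by more than $a\Delta$ with probability at most $\delta/4$. The same holds for the lower tail. Note that $\Delta\ge M/\sqrt n$.

### A.2 Chaining for Nonnegative Functions

**Lemma 1.** *Let $(\mathcal X,\mathsf d)$ be a totally bounded pseudometric space, and compute $I_n$ from its covering numbers. Let $\pi_n$ be the empirical measure of $n$ i.i.d. draws from $\pi$. For $x\in\mathcal X$ and $k\ge0$, let $D_{x,k}$ and $A_{x,k}$ be measurable functions with values in $[0,2M]$, continuous in $k$. Suppose that $A_{x,k}$ is nondecreasing in $k$ and that, pointwise,*
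$$|D_{x,k}-D_{x',k}|\le2\mathsf d(x,x'),\qquad|D_{x,k}-D_{x,k'}|\le|A_{x,k}-A_{x,k'}|.$$
*Then for every $\eta\in(0,1]$,*
$$\mathbb E\sup_{x,k}\{\pi D_{x,k}-(1+\eta)\pi_nD_{x,k}\}\le C\big(I_n(\eta)+M/\sqrt n\big).$$

*Proof.* If $\eta<n^{-1/2}$, raising it to $n^{-1/2}$ changes the left side by at most $2M/\sqrt n$ and does not increase $I_n(\eta)$. So assume $\theta:=\eta\sqrt n\ge1$.

**Step 1: symmetrization.** For an independent copy $\pi_n'$,
$$\pi_n'D-(1+\eta)\pi_nD=(1+\tfrac\eta2)(\pi_n'-\pi_n)D-\tfrac\eta2(\pi_n'+\pi_n)D.$$
Apply Jensen's inequality and swap paired observations at random. The expectation in the lemma is then at most
$$(2+\eta)\,\mathbb E\sup_{x,k}\Big\{\langle\sigma,D_{x,k}\rangle_n-\frac\eta{2+\eta}\pi_nD_{x,k}\Big\},$$
where $\langle a,b\rangle_n=n^{-1}\sum_ia_ib_i$, with norm $\|\cdot\|_n$. It suffices to show, for every fixed sample, that
$$\mathbb E_\sigma\sup_{x,k}\big\{\langle\sigma,D_{x,k}\rangle_n-\tfrac\eta3\pi_nD_{x,k}\big\}\le C\big(I_n(\eta)+M/\sqrt n\big).\tag{6}$$

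**Step 2: approximation from below.** Put $u_j=2^{-j}M$ and $h_j=h(u_j)$. Let $m$ be the first $j\ge0$ for which $h_{j+1}=1$ or $u_j\le M/\sqrt n$. Then
$$u_m\le2I_n(\eta)+M/\sqrt n,\qquad\log N(u_j)=nh_j\quad(1\le j\le m).$$

For $1\le j\le m$, take a minimal $u_j$-net. For each net point $t$, group the values of $k$ according to which interval of length $u_j^2/(2M\theta^2)$ contains $\pi_nA_{t,k}$. There are at most $5\cdot4^j\theta^2$ groups. Within a group, monotonicity gives
$$\|D_{t,k}-D_{t,k'}\|_n^2\le2M\,|\pi_nA_{t,k}-\pi_nA_{t,k'}|\le u_j^2/\theta^2.$$
Fix one representative in each nonempty group.

Given $D=D_{x,k}$, let $x_j$ be a net point within $u_j$ of $x$, and let $k_j$ represent the group of $k$ at $x_j$. Set $E_0=F_0=0$ and
$$E_j=(D_{x_j,k}-2u_j)_+,\qquad F_j=(D_{x_j,k_j}-2u_j)_+.$$
For $0\le j\le m$, we have $(D-4u_j)_+\le E_j\le D$ and $\|E_j-F_j\|_n\le u_j/\theta$. Hence $\|D-F_m\|_n\le5u_m$ and $|E_j-E_{j-1}|\le D\wedge8u_j$. The increments $g_j=F_j-F_{j-1}$ therefore satisfy
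$$\|g_j\|_n^2\le2\|D\wedge8u_j\|_n^2+18u_j^2/\theta^2.\tag{7}$$
As $(x,k)$ varies, $g_j$ ranges over a set $\mathcal G_j$ of size at most $(5\cdot4^j\theta^2N(u_j))^2$. Thus
$$\log|\mathcal G_j|\le2nh_j+6j+4\log\theta.$$

**Step 3: one scale.** Let $\lambda_j=\max\{\eta,\sqrt{h_j}\}$, $s_j=\lambda_j/(192u_j)$ and
$$Y_j=\max_{g\in\mathcal G_j}\{\langle\sigma,g\rangle_n-s_j\|g\|_n^2\}.$$
For each $g$, Hoeffding's lemma gives $\mathbb E_\sigma\exp\big(2s_jn[\langle\sigma,g\rangle_n-s_j\|g\|_n^2]\big)\le1$. Since $h_j/\lambda_j=\psi_\eta(h_j)$ and $\lambda_jn\ge\theta\sqrt n$,
$$\mathbb E_\sigma Y_j\le\frac{\log|\mathcal G_j|}{2s_jn}\le192\,u_j\psi_\eta(h_j)+\frac{960\,j\,u_j}{\sqrt n}.\tag{8}$$

**Step 4: all scales share one offset.** For any number $a\ge0$, splitting the sum at $8u_j=a$ gives
$$\sum_j\frac{(a\wedge8u_j)^2}{8u_j}\le4a.$$
By (7), the indices with $\lambda_j=\eta$ therefore contribute at most $\frac\eta3\pi_nD+M/\sqrt n$ to $\sum_js_j\|g_j\|_n^2$. Here we used $\eta/\theta^2\le n^{-1/2}$. Every other index has $\lambda_j=\psi_\eta(h_j)$ and contributes at most $u_j\psi_\eta(h_j)$, because $\|g_j\|_n^2\le146u_j^2$.

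Writing $D=(D-F_m)+\sum_{j=1}^mg_j$, we obtain
$$\langle\sigma,D\rangle_n-\tfrac\eta3\pi_nD\le5u_m+\frac M{\sqrt n}+\sum_{j=1}^m\big(Y_j+u_j\psi_\eta(h_j)\big).$$
The right side does not depend on $(x,k)$. Now (6) follows from (8), $\sum_{j\ge1}u_j\psi_\eta(h_j)\le2I_n(\eta)$ and $\sum_{j\ge1}ju_j=2M$. ∎

### A.3 Comparison with a Reference Distribution

Let $Q_n$ be the empirical measure of $n$ i.i.d. draws from $Q$. Define
$$U_n(Q,\eta)=\mathbb E\sup_x\big\{Qf_x-J(Q)-(1+\eta)\big(Q_nf_x-J(Q)\big)\big\}.$$
The expression in braces equals $(1+\eta)(Q-Q_n)f_x-\eta(Qf_x-J(Q))$. Jensen's inequality and symmetrization give
$$0\le U_n(Q,\eta)\le2(1+\eta)\mathfrak R_n(Q).\tag{9}$$

**Lemma 2.** *Under Assumption 1, fix $\eta\in(0,1]$ and $Q$ with $q=d_W(P_S,Q)<\infty$. With probability at least $1-\delta/4$, for all $x$ and $k\ge0$,*
$$P_S\phi_{x,k}\le\hat P_n\phi_{x,k}+\eta\big[\hat P_n\phi_{x,k}+kq-J(Q)\big]+\mathcal E(Q,\eta),$$
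*where $\mathcal E(Q,\eta)=U_n(Q,\eta)+C\,I_n(\eta)+C\Delta$.*

*Proof.* Let $\pi$ be an optimal coupling of $P_S$ and $Q$. View the data as the first coordinates of i.i.d. pairs $(z_i,y_i)\sim\pi$. Define
$$T_k(z,y)=\min\{kc(z,y),M\},\qquad D_{x,k}(z,y)=\phi_{x,k}(z)-f(x,y)+T_k(z,y).$$
If $kc(z,y)\le M$, the definition of the envelope gives $D_{x,k}\ge0$. Otherwise $T_k=M\ge f(x,y)$ gives the same conclusion. Also $D_{x,k}\le2M$. Lemma 1 applies with $\mathsf d(x,x')=\|f_x-f_{x'}\|_\infty$ and $A_{x,k}=M-\phi_{x,k}+T_k$.

We must bound the supremum $S$, over $(x,k)$, of
$$\begin{aligned}&P_S\phi_{x,k}-(1+\eta)\hat P_n\phi_{x,k}-\eta kq+\eta J(Q)\\&\quad=\big[\pi D_{x,k}-(1+\eta)\pi_nD_{x,k}\big]+\big[Qf_x-(1+\eta)Q_nf_x+\eta J(Q)\big]\\&\qquad+\big[(1+\eta)\pi_nT_k-\pi T_k-\eta kq\big].\end{aligned}$$
Lemma 1 controls the first bracket. The expected supremum of the second is $U_n(Q,\eta)$.

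Since $\pi T_k\le kq$, the third bracket is at most $(1+\eta)(\pi_n-\pi)T_k$. The identity $T_k=\int_0^M\mathbf 1\{kc>t\}\,dt$ bounds this by $2MK$, where $K=\sup_t|(\pi_n-\pi)\{c>t\}|$. The inequality $\Pr(K>s)\le2e^{-2ns^2}$ (Massart 1990) gives $\mathbb EK\le2/\sqrt n$. Hence
$$\mathbb ES\le U_n(Q,\eta)+C\big(I_n(\eta)+M/\sqrt n\big).$$
Changing one observation changes $S$ by at most $2M/n$, so concentration completes the proof. ∎

## Appendix B. Proofs of Main Results

Write $\rho=d_W(P_S,P_T)$.

### B.1 Proof of Theorem 1

Let $\hat V_r=\inf_{x,k}\{kr+\hat P_n\phi_{x,k}\}$. By (2), $\mathbb E\hat V_r\le V_r$. Hence $\hat V_r\le V_r+\Delta$ with probability at least $1-\delta/4$.

Fix $Q\in\mathcal B(P_S,r)$ and $\eta$, and intersect with the event of Lemma 2. For $\hat x=\hat x_{\rm DRO}$, we have $\hat P_n\phi_{\hat x,\hat k_r}=\hat V_r-\hat k_rr$. Using (5) and $q\le r$, every $P_T$ satisfies
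$$\begin{aligned}P_Tf_{\hat x}&\le\hat k_r\rho+P_S\phi_{\hat x,\hat k_r}\\&\le\hat k_r(\rho-r)+\hat V_r+\eta[\hat V_r-J(Q)]+\mathcal E(Q,\eta)\\&\le\hat k_r(\rho-r)+V_r+\eta[V_r-J(Q)]+\mathcal E(Q,\eta)+2\Delta.\end{aligned}\tag{10}$$
Choose a deterministic $Q$ with $V_r-J(Q)\le\Gamma+\Delta$, where $\Gamma=\Gamma_{\rm DRO}(r)$. Subtracting $J_T$ gives the theorem with statistical error
$$U_n(Q,\eta)+\eta\Gamma+C\,I_n(\eta)+C\Delta.\tag{11}$$
Finally, apply (9) and choose $\eta$ that attains the infimum in (3) to within $\Delta$. ∎

The same proof shows that an error $e$ in solving the empirical DRO problem adds at most $2e$.

### B.2 Proof of Theorem 2

Abbreviate $\tau=\tau_\epsilon$, $\hat k=k_{\tau_\epsilon}$ and $\hat x=\hat x_{\rm RS}$. Define the deterministic level
$$\tau_0=\mathbb EJ(\hat P_n)+\epsilon-3\Delta.$$
Since $\mathbb EJ(\hat P_n)\le J_S$, we have $\tau_0\le J_S+\epsilon$. With probability at least $1-\delta/2$,
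$$\tau_0+2\Delta\le\tau\le\tau_0+4\Delta\le J_S+\epsilon+\Delta.$$
Fix $Q$ and $\eta$. On the event of Lemma 2, equation (5) and $\hat P_n\phi_{\hat x,\hat k}\le\tau$ give
$$P_Tf_{\hat x}\le\hat k\rho+\tau+\eta\big[\tau+\hat kq-J(Q)\big]+\mathcal E(Q,\eta).\tag{12}$$
Put $\Gamma=\Gamma_{\rm RS}(\epsilon)$. We choose $Q$ according to three deterministic cases.

*Case 1: $\tau_0\le J_S$.* Take $Q=P_S$. The bracket in (12) is at most $4\Delta$.

*Case 2: $J_S<\tau_0<v(0)$.* By continuity, some $k_0$ satisfies $v(k_0)=\tau_0$. Then $\gamma(k_0)\le\Gamma$, so we can choose $Q$ with
$$J(Q)-k_0q\ge\tau_0-\Gamma-\Delta.$$
The statistic $\inf_x\hat P_n\phi_{x,k_0}$ has mean at most $v(k_0)$. With probability at least $1-\delta/4$, it is at most $\tau_0+\Delta<\tau$. Thus $k_0$ is feasible and $\hat k\le k_0$. The bracket in (12) is at most $\Gamma+5\Delta$.

*Case 3: $\tau_0\ge v(0)$.* Each $\phi_{x,0}$ is the constant $\sup_zf(x,z)$, and $\tau>v(0)$. Hence $\hat k=0$, and $P_Tf_{\hat x}\le\tau$ for every target. Any $Q$ will do.

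In each case, with probability at least $1-\delta$, the theorem holds with statistical error (11). We conclude as in Appendix B.1. ∎

### B.3 Proof of Proposition 1

For (a), nonnegativity follows from weak duality and (5). Taking $Q=P_S$ gives the upper bounds.

For (b), let $f_{x_1},\dots,f_{x_N}$ be a $u$-net of $\mathcal A$. We use the following case of the minimax theorem of Fan (1953). If a real function is affine in a variable from a finite-dimensional simplex and concave in a variable from a convex set, then the minimum over the first commutes with the supremum over the second. Since $d_W(P_S,\cdot)$ is convex,
$$\sup_{Q\in\mathcal B(P_S,r)}J(Q)+u\ge\sup_{Q\in\mathcal B(P_S,r)}\min_iQf_{x_i}=\min_\lambda\sup_{Q\in\mathcal B(P_S,r)}\sum_i\lambda_iQf_{x_i}\ge V_r-\nu.$$
Apply the same argument to $\sum_i\lambda_iQf_{x_i}-k\,d_W(P_S,Q)$ and use (5). This gives $\gamma(k)\le\nu+u$. Let $u\downarrow0$. In the convex case, Jensen's inequality gives $\nu=0$. ∎

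### B.4 Proof of Corollary 1

Take $Q=P_S$ in (10) and (12). The brackets are $V_r-J_S$ and $\tau-J_S\le\epsilon+\Delta$. Apply (9) and $I_n(\eta)\le I_n(1)/\eta$. For RS, we used only Lemma 2 and the event $J(\hat P_n)\le J_S+\Delta$, neither of which involves $\epsilon$. ∎

### B.5 Proof of Theorem 3

**Upper bound.** The sensitivity term in Theorem 1 is nonpositive on $\mathcal B(P_S,r)$. Integrating the tail bound gives
$$\mathcal M_n\le4\sup\mathfrak R_n+C\,\Omega_n(\Gamma)+CM/\sqrt n,$$
with the supremum over admissible models. If a measurable exact optimizer is unavailable, minimize over a finite $M/\sqrt n$-net.

The truncated Dudley bound (Srebro et al. 2010) states that
$$\mathfrak R_n\le4a+12\int_a^M\sqrt{H(u)/n}\,du\qquad(0\le a\le M).$$
Taking $a=\sup\{u:H(u)\ge n\}$ gives $\mathfrak R_n\le\min\{\kappa,12I_n(0)\}$. The term $M/\sqrt n$ is absorbed because $\kappa\ge M/\sqrt n$ and $I_n(0)\ge M\sqrt{(\log2)/n}$.

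For the lower bounds, we may take $r=1$ by rescaling the metric.

**Step 1: allocating entropy to scales.** Put $a_j=2^{-j}M/4$ for $j\ge0$, and $K_0=0$. For $j\ge1$, let
$$K_j=\min\{n,\lfloor H(a_{j-1})/\log2\rfloor\},\qquad d_j=K_j-K_{j-1},\qquad t_j=d_j/n.$$
The set $\mathcal J=\{j:d_j\ge1\}$ is finite and nonempty. Define $\Sigma(\eta)=\sum_{j\in\mathcal J}a_j\psi_\eta(t_j)$.

The function $\psi_\eta$ is increasing and subadditive, $h$ is nonincreasing, and $h(a_j)\le2K_{j+1}/n$. Hence, for every $\eta\in[0,1]$,
$$I_n(\eta)\le4\sum_{j\ge1}a_j\psi_\eta(h(a_j))\le16\sum_{j\ge1}a_j\psi_\eta(K_j/n)\le32\,\Sigma(\eta).\tag{13}$$
From now on, sums and products run over $j\in\mathcal J$.

**Step 2: the model.** Let
$$\mathcal X=\prod_j\{0,1\}^{d_j},\qquad\mathcal S=\prod_j\Big(\{\star\}\cup\big(\{1,\dots,d_j\}\times\{0,1\}\big)\Big).$$
Set $b_j(x_j,\star)=0$ and $b_j(x_j,(i,\ell))=\mathbf 1\{x_{ji}\ne\ell\}$. Put $b_x(s)=\sum_ja_jb_j(x_j,s_j)\in[0,M/4]$.

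Take $\mathcal Z=\mathcal S\cup(\mathcal S\times\mathcal X)$. The distance between $s$ and $(s,w)$ is 1, and all other distinct points are at distance 2. This is a metric, and $z\mapsto c(z,\cdot)$ embeds it isometrically in $\ell_\infty$. Define
$$f(x,s)=0,\qquad f(x,(s,w))=\frac M2+\sum_ja_jb_j(x_j,s_j)\mathbf 1\{w_j=x_j\}.\tag{14}$$
The loss is $M$-Lipschitz, and the diameter is 2.

We check admissibility. Decisions that agree on all levels up to $i$ have losses within $a_i$ of each other. Thus $N(u)=1$ for $u\ge a_0$. For $a_i\le u<a_{i-1}$, we have $\log N(u)\le K_i\log2\le H(u)$.

At level $j$, the indicators in (14) have disjoint supports as $x_j$ varies. Their Rademacher sums therefore have second moments adding up to at most $n$, so the expected maximum is at most $\sqrt n$. Hence $\mathfrak R_n\le\sum_ja_j/\sqrt n\le\kappa$.

**Step 3: robust risks.** The best neighbor of $s\in\mathcal S$ is $(s,x)$, so $\phi_{x,k}(s)\ge M/2-k+b_x(s)$ for all $k$. Staying at $s$ yields 0, and any other move yields at most $3M/4-2k$. Therefore
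$$\phi_{x,k}(s)=M/2-k+b_x(s)\qquad(M/4\le k\le M/2).\tag{15}$$
Let $P$ be supported on $\mathcal S$. Using $k=M/2$ for the upper bound and the map $s\mapsto(s,x)$ for the lower bound gives
$$\sup_{Q\in\mathcal B(P,1)}Qf_x=M/2+Pb_x.\tag{16}$$
For a source on $\mathcal S$, put $b^*=\min_xP_Sb_x$. Then $V_1=M/2+b^*$. For any fixed $w_0$, the image $Q_0$ of $P_S$ under $s\mapsto(s,w_0)$ has $J(Q_0)\ge M/2$. Thus $\Gamma_{\rm DRO}(1)\le b^*$.

**Step 4: two families of sources.** Index the sources by $\xi\in\mathcal X$, and draw the coordinates $s_j$ independently. At level $j$, each index $i$ has probability $p_j$, and its label equals $\xi_{ji}$ with probability $(1+\beta_j)/2$. The remaining mass is at $\star$. Then
$$P_Sb_x-b^*=\sum_ja_jp_j\beta_j\sum_i\mathbf 1\{x_{ji}\ne\xi_{ji}\}.$$

- *Clean family.* Take $p_j=1/(2n)$ and $\beta_j=1$. Then $b^*=0$. Flipping one bit of $\xi$ changes the law of the sample by at most $np_j=1/2$ in total variation.
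- *Noisy family.* Given $q_j\in[t_j,1]$, take $p_j=q_j/d_j$ and $\beta_j=\frac14\sqrt{t_j/q_j}$. Then $b^*\le\sum_ja_jq_j$. Flipping one bit gives Kullback–Leibler divergence
$$np_j\beta_j\log\frac{1+\beta_j}{1-\beta_j}\le\frac83np_j\beta_j^2=\frac16.$$
By Pinsker's inequality, the total variation is again at most $1/2$.

Under the uniform prior on $\xi$, any rule therefore errs on each bit with probability at least $1/4$. So for every rule, some $\xi$ satisfies
$$\mathbb E[P_Sb_{\hat x}-b^*]\ge\begin{cases}\Sigma(1)/8&\text{in the clean family},\\[2pt]\frac1{16}\sum_ja_j\sqrt{q_jt_j}&\text{in the noisy family}.\end{cases}\tag{17}$$

**Step 5: spending the gap.** For $\eta\in[n^{-1/2},1]$, let
$$q_j(\eta)=\min\{1,t_j/\eta^2\},\qquad G(\eta)=\sum_ja_jq_j(\eta).$$
Then $G$ is continuous, $\sqrt{q_j(\eta)t_j}=\psi_\eta(t_j)$ and $\eta G(\eta)\le\Sigma(\eta)$. We use (13) in each of three cases.

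- If $\Gamma\le G(1)=\Sigma(1)$, take the clean family. Here $\Omega_n(\Gamma)\le\Gamma+I_n(1)\le33\Sigma(1)$.
- If $\Gamma\ge G(n^{-1/2})=\sum_ja_j$, take the noisy family with $q_j=1$. Here $\Omega_n(\Gamma)\le I_n(0)\le32\Sigma(0)$.
- Otherwise, choose $\eta$ with $G(\eta)=\Gamma$ and take $q_j=q_j(\eta)$. Here $\Omega_n(\Gamma)\le\eta\Gamma+I_n(\eta)\le33\Sigma(\eta)$.

In every case $b^*\le\Gamma$, and (17) gives
$$\mathbb E[P_Sb_{\hat x}-b^*]\ge\Omega_n(\Gamma)/528.\tag{18}$$
By (16), $\mathcal M_n\ge\Omega_n(\Gamma)/528$.

**Step 6: the Rademacher term.** Replace the second formula in (14) by
$$f(x,(s,w))=M/2+\alpha b_x(s),\qquad\alpha=\min\{1,\kappa/(2\Sigma(0))\}.$$
The entropy bound is unchanged. The finite-class maximal inequality gives $\mathfrak R_n\le\alpha\sum_ja_j\sqrt{2t_j\log2}\le\kappa$. Equation (16) holds with $\alpha b_x$ in place of $b_x$, and $J(Q_0)=V_1$, so the gap is zero. The noisy family with $q_j=1$ yields
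$$\mathcal M_n\ge\alpha\Sigma(0)/16\ge\min\{\kappa,I_n(0)\}/512.$$
Together with Step 5, this proves (a).

**Step 7: RS.** Return to (14) and the family chosen in Step 5. Here $J_S=J(\hat P_n)=0$, so $\tau_\epsilon=M/4$. By Step 3,
$$k_{\tau_\epsilon}=M/4+\min_x\hat P_nb_x.$$
If $v(k)\le M/4$, then $k\ge M/4$, and (15) with monotonicity gives $v(k)\le(M/2-k)_++b^*$. Taking $Q=P_S$ or $Q=Q_0$ shows that $\gamma(k)\le b^*$. Hence $\Gamma_{\rm RS}(M/4)\le\Gamma$.

Let $P_T$ be the image of $P_S$ under $s\mapsto(s,\hat x_{\rm RS})$, so that $\rho=1$. The bracket in (b) then equals $P_Sb_{\hat x_{\rm RS}}-\min_x\hat P_nb_x$. Since $\mathbb E\min_x\hat P_nb_x\le b^*$, (18) proves (b). ∎

**The embedding in Remark 4.** Let $b_x(s)\in[0,M/4]$ be any loss on a finite set $\mathcal S$. Give each $s$ one neighbor $s'$ at distance 1, with all other distances equal to 2. Put $f(x,s)=0$ and $f(x,s')=M/2+b_x(s)$. Step 3 again gives (16), so DRO at radius 1 is ERM for $b$. Convexity and the Lipschitz constant in $x$ are preserved.

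### B.6 Proof of Theorem 4

By Proposition 1, both gaps vanish. We use (11) with $\eta=1$.

Under $\mathsf d(x,x')=L'\|x-x'\|_2$, the covering number of $\mathcal X$ is at most $(1+2L'R/u)^p$, and it equals 1 for $u\ge L'R$. The same bounds hold for $N(u)$. For either covering number,
$$I_n(1)\le\frac pn\int_0^{L'R}\log\Big(1+\frac{2L'R}u\Big)du\le\frac{2L'Rp}n.\tag{19}$$

It remains to bound $U_n(Q,1)$ for arbitrary $Q$. Extend the loss to $\mathbb R^p$ by $\min_{x'\in\mathcal X}\{f(x',y)+L'\|x-x'\|_2\}$, which is convex and $L'$-Lipschitz. Let $x_Q$ minimize $Qf_x$ over $\mathcal X$.

For finite, integrable convex functions on $\mathbb R^p$, every subgradient of the expectation is the expectation of a measurable selection of subgradients (Bertsekas 1973). First-order optimality therefore provides subgradients $g(y)$ at $x_Q$ with
$$\|g(y)\|_2\le L',\qquad\langle Qg,x-x_Q\rangle\ge0\quad(x\in\mathcal X).$$
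Following Carmon et al. (2024), define
$$B_x(y)=f(x,y)-f(x_Q,y)-\langle g(y),x-x_Q\rangle\in[0,2L'R].$$
The expression defining $U_n(Q,1)$ equals
$$[QB_x-2Q_nB_x]+2\langle(Q-Q_n)g,x-x_Q\rangle-\langle Qg,x-x_Q\rangle+2(Q-Q_n)f_{x_Q}.$$

Since $|B_x-B_{x'}|\le2\mathsf d(x,x')$, Lemma 1 applies to the first term, with $L'R$ in place of $M$ and no dependence on $k$. By (19), its expected supremum is at most $CL'R(p/n+1/\sqrt n)$. The second term has expected supremum at most $2R\,\mathbb E\|(Q-Q_n)g\|_2\le2L'R/\sqrt n$. The third is nonpositive. The fourth does not depend on $x$ and has mean zero.

Thus $U_n(Q,1)\le CL'R(1/\sqrt n+p/n)$. Substituting this and (19) into (11) proves the theorem for both methods. ∎
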